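\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{tabularx}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\fp}{\mathfrak{p}}

\title[A Short Proof of the Monarch--Schur Theorem]{A Short Proof of the
Monarch--Schur Theorem: Matrix Units, One Identity, and the Perfect Shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

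\begin{abstract}
Yoshizawa \cite{Yoshizawa} determined the permutations $P$ for which the
Monarch parametrization $\Phi(L,R)=PLPR$, with $L$ and $R$ made of $r$
diagonal blocks of size $m$, has the fewest redundant parameters. We give a
shorter, self-contained proof of this \emph{Monarch--Schur theorem}, for all
$m$ and $r$ and with the complete description of the minimizers. The kernel
of $D\Phi$ is found by intersecting two lists of matrix units. One quadratic
identity then gives the lower bound together with its equality case, and the
perfect shuffle attains the bound. The same argument settles the case of
block sizes differing by at most one, and the same count of matrix units
gives the codimension of the associated Bruhat cell.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Yoshizawa's theorem}
Let $P$ be an $n\times n$ permutation matrix, and let $L,R$ be invertible and
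block-diagonal. Different pairs $(L,R)$ can have the same product
$\Phi(L,R)=PLPR$, and the kernel of $D\Phi$ measures this redundancy.
Yoshizawa \cite{Yoshizawa} proved that the kernel has dimension
$\sum_{i,j}a_{ij}^2$, where $a_{ij}$ counts the indices that $P$ moves from
block $i$ to block $j$. For $r$ blocks of size $m=qr+s$, $0\le s<r$, the
Monarch--Schur theorem \cite[Theorem~6.3]{Yoshizawa} states that the least
possible dimension is
\[
r\big[s(q+1)^2+(r-s)q^2\big],
\]
and identifies all permutations that attain it. We reprove this theorem and
the kernel formula on which it rests. The results of \cite{Yoshizawa} on
Hessians and gradient flows are not treated here.

\subsection{Monarch matrices and the perfect shuffle}
Dao et al.\ \cite{Dao} defined Monarch matrices with $r=m$ and with $P$ the
classical perfect shuffle. Gorbunov et al.\ \cite{Gorbunov} allowed other
block sizes and permutations. They proved that the shuffle produces dense
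matrices with the fewest factors, which is a different optimality property
from ours. Closer to our question, Aliev and Rakhuba \cite{AlievRakhuba}
showed that the shuffle maximizes the dimension of the set of products under
a condition that in our notation reads $r\ge m$. They use the fact that the
stabilizer of a suitable group action has dimension at least $n$.

\subsection{The common refinement}
The blocks and their images under $P$ cut the $n$ indices into $r^2$ cells,
some possibly empty. The kernel has one coordinate for each ordered pair of
indices in a common cell. To bound the number of such pairs we use only that
the cell sizes add up to $n$, so rows and columns of the matrix $(a_{ij})$
need no separate attention. To attain the bound we deal the indices into the
blocks in turn, like cards to $r$ players.

The statement is Yoshizawa's, and so is the change of variables that opens
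Lemma~\ref{lem:kernel}. The inequality $(t-q)(t-q-1)\ge0$ for integers is a
standard tool in design theory; see, for instance, \cite{CameronSoicher}.
Our contribution is the shorter route that these ingredients and the shuffle
make possible. Section~\ref{sec:comparison} compares it with the earlier ones.

\subsection{Summary of results}
\emph{The main theorem} (Sections~\ref{sec:kernel} and~\ref{sec:schur}):
\begin{enumerate}[label=(\roman*)]
\item (Lemma~\ref{lem:kernel}) The kernel of $D\Phi$, for arbitrary block
sizes.
\item (Proposition~\ref{prop:bound}, Theorem~\ref{thm:main}) A lower bound
for its dimension, and the Monarch--Schur theorem, with the shuffle as a
minimizer for every $m$ and $r$.
\end{enumerate}

\emph{Consequences of the method} (Section~\ref{sec:further}, not needed for
the main theorem):
\begin{enumerate}[resume,label=(\roman*)]
\item (Corollary~\ref{cor:nearly}) The minimum and the minimizers for nearly
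equal blocks, a case of the first open question of \cite{Yoshizawa}.
\item (Proposition~\ref{prop:cell}) The Bruhat-cell formulas of
\cite[Theorem~11.1]{Yoshizawa}.
\end{enumerate}

\section{Block algebras and the kernel of $D\Phi$}
\label{sec:kernel}

\subsection{Definitions}
We number indices and blocks from zero. Divide $\{0,\dots,n-1\}$ into
consecutive intervals $I_0,\dots,I_{r-1}$, the \emph{blocks}, of positive
sizes $\lambda=(n_0,\dots,n_{r-1})$. Write $E_{xy}=e_xe_y^\top$ for the matrix
units. The algebra $B$ of block-diagonal matrices is the span of those
$E_{xy}$ for which $x$ and $y$ lie in a common block. A permutation $\pi$ has
the matrix $P$ given by $Pe_x=e_{\pi(x)}$.

\begin{definition}
Let $\Phi:B\times B\to\R^{n\times n}$ be the map $\Phi(L,R)=PLPR$. The
\emph{Monarch manifold} $\mM_P$ is the image of the invertible pairs. The
\emph{cells} $C_{ij}$ and the \emph{transfer matrix} $a=(a_{ij})$ of $P$ are
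\[
C_{ij}=\pi(I_i)\cap I_j,\qquad a_{ij}=|C_{ij}|\qquad(0\le i,j<r).
\]
\end{definition}

The cells partition the index set, and row $i$ and column $i$ of $a$ both sum
to $n_i$. As in \cite{Yoshizawa}, the differential $D\Phi$ is always taken at
an invertible pair $(L,R)$, and $\dim\mM_P$ is its rank. The next lemma shows
that this rank does not depend on the pair.

\subsection{The kernel}

\begin{lemma}
\label{lem:kernel}
The map $(\delta L,\delta R)\mapsto L^{-1}\delta L$ is an isomorphism from
$\ker D\Phi_{(L,R)}$ onto $B\cap PBP^\top$, and this algebra is isomorphic to
$\bigoplus_{i,j}\Mat_{a_{ij}}(\R)$. Hence
\begin{equation}
\label{eq:dim}
\dim\ker D\Phi=\sum_{i,j}a_{ij}^2,\qquad
\dim\mM_P=2\sum_in_i^2-\sum_{i,j}a_{ij}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Each tangent vector is uniquely of the form $(LX,YR)$ with $X,Y\in B$, and
\[
D\Phi_{(L,R)}(LX,YR)=PL\,\big(X+PYP^\top\big)\,PR .
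\]
This vanishes exactly when $X=-PYP^\top$, which gives the first isomorphism.

Since $PE_{xy}P^\top=E_{\pi(x)\pi(y)}$, the algebra $PBP^\top$ is spanned by
the $E_{xy}$ with $x,y$ in a common set $\pi(I_i)$. Two coordinate subspaces
intersect in the span of the basis vectors they share. So $B\cap PBP^\top$ is
spanned by the $E_{xy}$ with $x,y$ in a common cell, which gives the second
isomorphism. The formula for $\dim\mM_P$ follows by rank--nullity.
\end{proof}

\section{The Monarch--Schur theorem}
\label{sec:schur}

\subsection{A bound for every partition}

\begin{proposition}
\label{prop:bound}
For every $\lambda$, every $P$ and every integer $q$,
\begin{equation}
\label{eq:identity}
\dim\ker D\Phi=(2q+1)n-r^2q(q+1)+\sum_{i,j}(a_{ij}-q)(a_{ij}-q-1).
\end{equation}
Thus $\dim\ker D\Phi\ge(2q+1)n-r^2q(q+1)$, with equality if and only if every
$a_{ij}$ is $q$ or $q+1$.
\end{proposition}

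\begin{proof}
Sum $t^2=(2q+1)t-q(q+1)+(t-q)(t-q-1)$ over the $r^2$ entries $t=a_{ij}$,
whose total is $n$, and use \eqref{eq:dim}. A product of two consecutive
integers is nonnegative, and is zero only when one of them is zero.
\end{proof}

\subsection{Equal blocks}
Now let all $r$ blocks have size $m$, so that $n=rm$. The \emph{perfect
shuffle} is the permutation
\[
\sigma(j+rk)=jm+k\qquad(0\le j<r,\ 0\le k<m).
\]
It sends $x$ into the block $I_j$ exactly when $x\equiv j\pmod r$.

\begin{theorem}[Monarch--Schur theorem]
\label{thm:main}
Let $\lambda=(m,\dots,m)$ have $r$ parts, and write $m=qr+s$ with
$0\le s<r$. Then
\[
\min_P\dim\ker D\Phi=r\big[s(q+1)^2+(r-s)q^2\big].
\]
A permutation attains the minimum if and only if each row and each column of
its transfer matrix consists of $s$ entries $q+1$ and $r-s$ entries $q$. The
perfect shuffle is such a permutation.

In particular, for $r=m$ the minimum is $m^2$, the minimizers are the
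permutations with all $a_{ij}=1$, and they satisfy $\dim\mM_P=m^2(2r-1)$.
\end{theorem}

\begin{proof}
For $n=r(qr+s)$ the bound of Proposition~\ref{prop:bound} is
\[
(2q+1)n-r^2q(q+1)=r\big[rq^2+(2q+1)s\big]=r\big[s(q+1)^2+(r-s)q^2\big],
\]
and it is attained exactly when all $a_{ij}\in\{q,q+1\}$. This is the stated
condition, since $r$ numbers from $\{q,q+1\}$ with sum $qr+s$ include exactly
$s$ copies of $q+1$.

For the shuffle, $a_{ij}$ is the number of $x\in I_i$ with
$x\equiv j\pmod r$. An interval of $qr+s$ integers contains each residue $q$
or $q+1$ times, so the shuffle attains the bound.

For $r=m$ we have $q=1$ and $s=0$, and \eqref{eq:dim} gives
$\dim\mM_P=2rm^2-m^2$.
\end{proof}

\begin{example}
For $r=2$ and $m=3$, the shuffle maps the blocks $\{0,1,2\}$ and $\{3,4,5\}$
onto $\{0,1,3\}$ and $\{2,4,5\}$. The cells are $\{0,1\}$, $\{3\}$, $\{2\}$
and $\{4,5\}$. The kernel has dimension $4+1+1+4=10$, which is the value in
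Theorem~\ref{thm:main} for $q=s=1$.
\end{example}

\section{Two further consequences}
\label{sec:further}

\subsection{Nearly equal blocks}
Dealing the indices in turn does not require $r$ to divide $n$.

\begin{corollary}
\label{cor:nearly}
Suppose that $|n_i-n_j|\le1$ for all $i,j$, and write $n=qr^2+t$ with
$0\le t<r^2$. Then
\[
\min_P\dim\ker D\Phi=r^2q^2+(2q+1)t,
\]
and the minimizers are the permutations with all $a_{ij}\in\{q,q+1\}$.
\end{corollary}

\begin{proof}
The displayed value is the bound of Proposition~\ref{prop:bound}, so it
suffices to find one permutation with all $a_{ij}\in\{q,q+1\}$. The $r$
residue classes modulo $r$ in $\{0,\dots,n-1\}$ have sizes that differ by at
most one and sum to $n$. Up to order, these sizes are therefore the $n_j$.
Choose $\pi$ mapping each class onto a block. Then $a_{ij}$ counts the
members of one residue class in the interval $I_i$. As $n_i$ is
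$\lfloor n/r\rfloor$ or $\lceil n/r\rceil$, we have $qr\le n_i\le(q+1)r$, so
this count is $q$ or $q+1$.
\end{proof}

\subsection{The dimension of a Bruhat cell}
Let $\lambda$ be arbitrary, and let $P_\lambda$ be the group of invertible
block upper-triangular matrices. Write $\mathcal O$ for the $P_\lambda$-orbit
of the coset $PP_\lambda$ in $\GL_n(\R)/P_\lambda$.

\begin{proposition}
\label{prop:cell}
We have
\[
\dim\mathcal O=\sum_{i\le i',\ j>j'}a_{ij}a_{i'j'},\qquad
\codim\mathcal O=\sum_{i<i',\ j<j'}a_{ij}a_{i'j'}
=\sum_{i\le i',\ j\le j'}a_{ij}a_{i'j'}-\sum_in_i^2 .
\]
\end{proposition}

\begin{proof}
Let $\fp$ be the Lie algebra of $P_\lambda$, and put $\fp'=P\fp P^\top$. The
stabilizer of the coset has Lie algebra $\fp\cap\fp'$, and
$\dim\fp=\dim\fp'$. Hence
\[
\dim\mathcal O=\dim\fp'-\dim(\fp\cap\fp'),\qquad
\codim\mathcal O=n^2-\dim\fp-\dim\mathcal O=n^2-\dim(\fp+\fp').
\]
Both algebras are spanned by matrix units. For $x\in C_{ij}$ and
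$y\in C_{i'j'}$, the unit $E_{xy}$ lies in $\fp$ exactly when $j\le j'$, and
in $\fp'$ exactly when $i\le i'$. Counting the units that lie in $\fp'$ alone
gives the dimension. Counting those that lie in neither algebra, and
interchanging primed and unprimed indices, gives the first expression for the
codimension. The second follows from
$\codim\mathcal O=n^2-2\dim\fp+\dim(\fp\cap\fp')$ and
$2\dim\fp=n^2+\sum_in_i^2$.
\end{proof}

\section{Comparison with earlier arguments}
\label{sec:comparison}

\subsection{The original proof}
We share with \cite[Lemma~5.3]{Yoshizawa} the reduction of the kernel to
$B\cap PBP^\top$. Each of the three later steps of that proof is replaced, as
the table shows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\hline
Step & In \cite{Yoshizawa} & Here\\
\hline
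Finding $B\cap PBP^\top$
& Split each diagonal block into $r^2$ sub-blocks, and prove two inclusions
by following vectors through $P$ (Proposition~10.2)
& Keep the matrix units common to both algebras\\
Bound and equality case
& Prove an exchange lemma, and apply it row by row (Lemma~6.2)
& Expand \eqref{eq:identity}\\
Attainment
& Build a circulant table, verify its margins, and realize it by splitting
the blocks and matching the pieces (Example~6.4)
& Send $x$ to block $x\bmod r$\\
\hline
\end{tabularx}
\end{center}

Identity \eqref{eq:identity} also gives the exact excess over the minimum for
every other permutation. Starting from a permutation, instead of a table,
removes the need to check margins or realizability.

\subsection{Other routes}
The bound $n$ used by Aliev and Rakhuba \cite{AlievRakhuba} corresponds to
$q=0$ in Proposition~\ref{prop:bound}. For equal blocks it is sharp only when
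$m\le r$; letting $q$ vary covers all $m$ and $r$ at once.

One can also reach \eqref{eq:dim} through the known description of $LPR$ as a
matrix whose $(j,i)$ block is an arbitrary matrix of rank at most $a_{ij}$;
see \cite[Proposition~1]{Gorbunov} and the proof of \cite[Theorem~3.3]{LRG}.
That route needs a factorization of each block and the dimension of the
matrices of given rank, and it leaves the minimization still to be done. Our
proof uses neither.

\medskip
For general $\lambda$ the bound of Proposition~\ref{prop:bound} need not be
attained. For $\lambda=(3,1)$ its best value is $4$, whereas the two possible
transfer matrices give $6$ and $10$. The question in \cite{Yoshizawa} of a
closed formula for all partitions is therefore answered here only in the case
of Corollary~\ref{cor:nearly}.

\end{document}
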